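# Output Equivalence of Time-Dependent and Randomized Fixed Priorities in Queues with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a non-preemptive queue with $N$ Poisson classes under Kleinrock's time-dependent priorities. A class $i$ customer that has waited for time $x$ has index $c_ix$, where $c_1\ge\dots\ge c_N$. We show that the output is that of an ordinary fixed priority queue, in which each arrival starts at the level of its class and is demoted from level $k$ to level $k+1$ with probability $c_{k+1}/c_k$. Started empty, the two systems give the same law to the class-labelled process of service starts and departures, and to the vector of queue lengths at each fixed time. This holds for any number of servers and any service distributions. Among policies whose indices are continuous and strictly increasing in the time waited, only Kleinrock's policies and their limits with absolute priorities have such a representation.

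The equivalence yields the joint stationary transform of the queue lengths at service starts in the stable $M/GI/1$ queue. We also apply it to stable queues with finite service variances that have either one server or a common service distribution. For these we construct exactly the time-dependent policy with given achievable mean response times. Under a fourth moment condition on busy cycles, we give an adaptive choice of the rates that is lexicographically optimal.

**Keywords:** Stochastic Scheduling, Time-Dependent Priorities, Accumulating Priority Queue, Multi-Server Queues, Lexicographic Optimization.

## 1 Introduction

We study a queue that is fed by $N$ independent Poisson streams, one for each class of customers, and in which service is never preempted. A scheduler that must balance the response times of the classes cannot in general use a single priority order. Such orders reach only the vertices of the polytope of achievable mean response times [4].

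Two remedies appear side by side in the work of Bhattacharya, Georgiadis, Tsoucas and Viniotis [1]. Their aim is to minimize lexicographically the ratios $R_i/g_i$ of mean response times to given objectives. Their policy uses fixed priorities and changes the order from one busy period to the next. As an alternative that may have smaller variance, they point to the time-dependent priorities of Kleinrock [10], under which a waiting customer of class $i$ gains priority at rate $c_i$. They leave open how to choose these rates adaptively.

The two remedies look different in kind. Under the first, the rank of a customer is settled when it arrives. Under the second, customers overtake one another while they wait. We ask whether this difference is visible to someone who watches only the servers. *Can ranks that are settled on arrival reproduce the output of time-dependent priorities?*

Our main result is that they can, exactly. Let $c_1\ge\dots\ge c_N>c_{N+1}=0$. Send a class $i$ arrival to level $k\ge i$ with probability
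$$p_{ik}=(c_k-c_{k+1})/c_i, \tag{1}$$
and serve the $N$ levels by fixed priority. In Section 3 we prove that, from an empty start, the times and classes of all service starts then have the same joint law as under time-dependent priorities. The same is true of the vector of queue lengths at any fixed time. The result needs neither stability nor moments, and the service mechanism is essentially arbitrary.

Individual waiting times do differ. The time-dependent policy replaces the lottery (1) by its average, so it keeps the mean of each class and reduces variability in the convex order. In Section 4 we prove a converse: among continuous, strictly increasing indices of age, no essentially different rule is equivalent to a lottery.

The equivalence makes the theory of fixed priorities available for time-dependent ones. For example, consider the stable $M/GI/1$ queue with loads $\rho_i$ and mean residual service $W_0$. Cobham's formula [3] gives the mean waiting times
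$$W_i=\frac{W_0}{c_i}\sum_{k=i}^N\frac{c_k-c_{k+1}}{(1-\sigma_{k-1})(1-\sigma_k)},\qquad \sigma_k=\sum_{j\le k}\rho_j\Big(1-\frac{c_{k+1}}{c_j}\Big), \tag{2}$$
which solve the recursion of [10]. Section 5 gives the joint stationary law of the queue lengths in this system.

Sections 6 and 7 return to the problem of [1], both for one server and for several servers with a common service distribution. We construct the unique time-dependent policy with given achievable means. We show that the natural choice $c_i=1/g_i$ can miss the best largest ratio by a factor approaching $N$, but by no more. Finally, under a fourth moment condition, we give an adaptive rule that attains the lexicographic optimum.

We turn to earlier work. The closest is that of Stanford, Taylor and Ziedins [17], who derived recursions for the waiting time transforms in the $M/GI/1$ queue. They introduced the *maximum priority process* and showed that, given its history, the priorities of the waiting customers are Poisson. Our proof uses this idea. Their "accredited" customers appear at rates $\lambda_i(1-c_{k+1}/c_i)$, which are the rates into our first $k$ levels. In particular, the lowest class is known to wait as it would in a fixed priority queue with reduced rates; see also [8]. Their method was extended to several exponential servers in [16] and [12]. To our knowledge, the equivalence of the entire output, for all classes and a general service mechanism, has not been noted.

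Boelema et al. [2] observed that no explicit expression was available for the stationary law of the maximum priority process. For two classes with a common phase-type service distribution they reduced it to a tandem fluid queue. Their coordinates are, up to scale, the case $N=2$ of our vector $a$ below. Theorem 5.1 gives the transform of this law for any $N$ and class-dependent general service.

Federgruen and Groenevelt [5] showed that time-dependent priorities attain every achievable vector of means. Their result is exact for $M/GI/1$ and $M/M/s$, but rests on an approximation for $M/GI/s$. Theorem 6.1 removes the approximation. The question of which nonlinear indices order customers as linear ones do was studied in [13]. The hypothesis of our converse concerns only the law of the output.

We write $\mathcal N=\{1,\dots,N\}$ and $x^+=\max(x,0)$, and $\mathbf 1$ is the vector of ones. Empty sums equal $0$ and empty products equal $1$. The *age* of a waiting customer is the time since its arrival.

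## 2 Problem formulation

This section describes the service mechanism and the two policies.

Customers of class $i$ arrive at rate $\lambda_i>0$ to a waiting room that is empty at time $0$. Put $\lambda=\sum_i\lambda_i$. Customers leave the room only when they are admitted to a *facility*, and they do not return. The randomness of the facility is collected in a random element $\omega$ that is independent of the arrivals.

Let $d_n$ and $I_n$ be the time and the class of the $n$th admission, with $d_0=0$. The facility makes its $n$th *call* at a finite time $t_n\ge d_{n-1}$, which is a measurable function of $\omega$ and $(d_k,I_k)_{k<n}$. If the room is not empty at $t_n$, the policy selects a customer and $d_n=t_n$. Otherwise the next arrival is admitted as it arrives.

We call $\Sigma=(d_n,I_n)_{n\ge1}$ the *schedule*, and write $\Sigma_t$ for its part with $d_n\le t$. Let $Q_i(t)$ be the number of class $i$ customers in the room at time $t$, and let $W(n)$ be the waiting time of the $n$th customer admitted.

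For the $M/GI/s$ queue, $\omega$ lists the service times of the successive admissions of each class, and $t_n$ is the first instant from $d_{n-1}$ on at which a server is free. Departures are then functions of $(\omega,\Sigma)$. The definition also covers unequal servers, set-up times, breakdowns and blocking by downstream stations.

To allow absolute priorities, we use the ratios of the rates as parameters. Fix $q\in[0,1]^{N-1}$, put $q_N=0$, and for $i\le k$ set
$$q_{ik}=q_iq_{i+1}\cdots q_{k-1},\qquad p_{ik}=q_{ik}(1-q_k). \tag{3}$$
For $k<i$ set $p_{ik}=0$. Then $\sum_kp_{ik}=1$.

**Policy TD($q$).** For $i\le j$, a class $i$ customer of age $x$ is ahead of a class $j$ customer of age $x'$ if $x>q_{ij}x'$, and behind it if $x<q_{ij}x'$.

**Policy FP($q$).** A class $i$ arrival is given level $k$ with probability $p_{ik}$, independently of everything else, and it keeps its class. Levels with smaller numbers have priority. Each level is served in order of arrival.

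Thus under FP($q$) an arrival starts at the level of its class and is demoted from level $k$ to level $k+1$ with probability $q_k$.

The zeros of $q$ cut $\mathcal N$ into *blocks* of consecutive integers. Put $c_i=q_{i_0i}$, where $i_0$ is the first element of the block of $i$. Policy TD($q$) gives absolute priority to earlier blocks, and within a block it uses the index $c_ix$. If $q_1,\dots,q_{N-1}>0$, it is Kleinrock's policy and (3) is (1). A *time-dependent policy* is a policy that equals some TD($q$) after the classes are renumbered.

Under FP($q$) we keep a vector $a(t)$ of upper bounds on the ages at the $N$ levels. For $a\in\mathbb R_+^N$ write
$$a[k,x]=(0,\dots,0,x,a_{k+1},\dots,a_N),\qquad m_i(a)=\sum_kp_{ik}a_k, \tag{4}$$
where $x$ stands in position $k$. Start with $a^0=0$. If the call at $t_{n+1}$ finds the room empty, put $a^{n+1}=0$. If it admits a customer of level $k$ and age $x$, put
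$$a^{n+1}=a[k,x],\qquad\text{where } a=a^n+(t_{n+1}-d_n)\mathbf 1. \tag{5}$$
Finally, let $a(t)=a^n+(t-d_n)\mathbf 1$ on $[d_n,t_{n+1})$, and let $a(t)=0$ on $[t_{n+1},d_{n+1})$.

## 3 Equivalence of policies TD($q$) and FP($q$)

This section is devoted to the following theorem.

**Theorem 3.1.** *For every facility as in Section 2 and every $q\in[0,1]^{N-1}$:*

*(a) The law of $\big(\omega,(d_n,I_n,W(n))_{n\ge1}\big)$ under TD($q$) equals the law of $\big(\omega,(d_n,I_n,m_{I_n}(a^n))_{n\ge1}\big)$ under FP($q$). In particular, $(\omega,\Sigma)$ has the same law under both policies.*

*(b) For each fixed $t$, the triple $(\omega,\Sigma_t,Q(t))$ has the same law under both policies.*

We represent a waiting customer by its class, level and age $(i,k,x)$ under FP($q$), and by its class and age $(i,x)$ under TD($q$). For $a\in\mathbb R_+^N$ define two measures:

- $\nu_a$ has density $\lambda_ip_{ik}$ on $E_a=\{(i,k,x):p_{ik}>0,\ 0<x<a_k\}$;
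- $\bar\nu_a$ has density $\lambda_i$ on $\{(i,x):0<x<m_i(a)\}$.

The proof rests on the map
$$\Gamma_a(i,k,x)=\Big(i,\ p_{ik}x+\sum_{l>k}p_{il}a_l\Big),\qquad (i,k,x)\in E_a. \tag{6}$$

**Lemma 3.1.** *(i) The map $\Gamma_a$ is one-to-one and carries $\nu_a$ to $\bar\nu_a$.*

*(ii) A point $z$ is ahead of $z'$ under FP($q$) if and only if $\Gamma_az$ is ahead of $\Gamma_az'$ under TD($q$).*

*(iii) Let $z=(i,k,x)\in E_a$ and $a'=a[k,x]$. The restriction of $\nu_a$ to the points behind $z$ is $\nu_{a'}$. The restriction of $\bar\nu_a$ to the points behind $\Gamma_az$ is $\bar\nu_{a'}$.*

**Proof.** For fixed $i$, the map shrinks each interval $(0,a_k)$ by the factor $p_{ik}$ and lays the results end to end. The density becomes $\lambda_i$ and the total length is $m_i(a)$. This proves (i).

The level of a customer lies in the block of its class. Hence both policies compare customers of different blocks by their blocks. If $l\ge i$ lie in the same block $B$, then $c_ip_{il}=c_l(1-q_l)=:\delta_l$. The index of $\Gamma_a(i,k,x)$ under TD($q$) is therefore
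$$\delta_kx+\sum_{l\in B,\ l>k}\delta_la_l, \tag{7}$$
which does not depend on $i$. Since $\delta_k>0$ on $E_a$, this index is strictly increasing in $x$ and exceeds all the values taken at later levels of $B$. This proves (ii).

The first statement of (iii) follows from the definition of FP($q$). The maps $\Gamma_a$ and $\Gamma_{a'}$ agree on $E_{a'}$, so the second statement follows from (i) and (ii). □

We use a standard consequence of the Mecke equation [11, Theorem 4.1]. Consider a Poisson process with finite intensity $\nu$ on an ordered space in which ties have measure zero. Its foremost point has law $e^{-\nu(\text{points ahead of }z)}\nu(dz)$. Given that this point is $z$, the remaining points form a Poisson process whose intensity is $\nu$ restricted to the points behind $z$.

**Lemma 3.2.** *Vectors $a^n$ can be defined under TD($q$) so that the following hold.*

*(i) The sequence $\big(\omega,(d_n,I_n,a^n)_{n\ge1}\big)$ has the same law under both policies.*

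*(ii) Let $\mathcal G_n$ be generated by $\omega$ and $(d_k,I_k,a^k)_{k\le n}$. Given $\mathcal G_n$, the content of the room just after the $n$th admission is Poisson. Its intensity is $\nu_{a^n}$ under FP($q$) and $\bar\nu_{a^n}$ under TD($q$).*

*(iii) Under TD($q$), $W(n)=m_{I_n}(a^n)$.*

**Proof.** We use induction on $n$, starting from $a^0=0$ and the empty room.

The instant $d_n$ is a stopping time for the filtration generated by $\omega$ and the marked arrivals. The arrivals after $d_n$ are therefore fresh Poisson streams, independent of $\mathcal G_n$ and of the room. The time $h=t_{n+1}-d_n$ is $\mathcal G_n$-measurable. During this time all ages grow by $h$, and new arrivals fill the ages in $(0,h)$.

Put $a=a^n+h\mathbf 1$ and note that $m_i(a)=m_i(a^n)+h$. Given $\mathcal G_n$, the room at the next call is thus Poisson, with intensity $\nu_a$ under FP($q$) and $\bar\nu_a$ under TD($q$).

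These measures have the same mass, so the room is empty with the same probability under both policies. In that case put $a^{n+1}=0$. Under both policies, $d_{n+1}-t_{n+1}$ is then exponential with rate $\lambda$ and, independently, $I_{n+1}=i$ with probability $\lambda_i/\lambda$. The room is left empty and $W(n+1)=0$.

Suppose that the room is not empty. Under TD($q$) the customer admitted is a.s. of the form $\Gamma_a(i,k,x)$ for a unique $(i,k,x)$, and we put $a^{n+1}=a[k,x]$. By (6), its age is $m_i(a^{n+1})$.

By Lemma 3.1(i) and (ii), the triple $(i,k,x)$ has the same conditional law as the customer admitted under FP($q$). By Lemma 3.1(iii), given this triple, the remaining customers are Poisson with the intensities claimed. The triple and the pair $(I_{n+1},a^{n+1})$ determine each other given $\mathcal G_n$. This completes the induction. □

**Proof of Theorem 3.1.** Part (a) follows from Lemma 3.2(i) and (iii).

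For (b), define $a(t)$ from the vectors $a^n$ in the same way under both policies. Let $\mathcal H_t$ be generated by $\omega$ and the triples $(d_n,I_n,a^n)$ with $d_n\le t$. The event $\{d_n\le t<t_{n+1}\}$ belongs to $\mathcal G_n$, and on it the preceding argument applies with $h=t-d_n$. On $\{t_{n+1}\le t<d_{n+1}\}$ the room is empty and $a(t)=0$. Hence
$$\text{given }\mathcal H_t,\text{ the room at time }t\text{ is Poisson with intensity }\nu_{a(t)}\text{ under FP}(q)\text{ and }\bar\nu_{a(t)}\text{ under TD}(q). \tag{8}$$
Under both policies, the $Q_i(t)$ are therefore conditionally independent Poisson variables with means $\lambda_im_i(a(t))$. Together with Lemma 3.2(i), this proves (b). □

**Remark 3.1.** Suppose that there is one server and one block. The quantity $c_im_i(a(t))$ grows at rate $c_i$ during services and vanishes when the system is empty. By Lemma 3.1(iii), at each admission it is truncated at the index of the customer admitted. It is thus the maximum priority process of [17].

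**Remark 3.2.** Part (b) does not extend in general to the whole path of $Q$. That path reveals the arrival times. Given these, TD($q$) chooses deterministically, whereas FP($q$) chooses at random.

The next result compares the waiting times under the two policies. In an $M/GI/s$ queue, let $T_n$ be the $n$th instant at which a departure leaves the system empty, with $T_0=0$. The intervals between these instants are *cycles*. Stationary quantities are averages over a cycle.

**Corollary 3.1.** *Consider an $M/GI/s$ queue with class-dependent service distributions and $ET_1<\infty$. The stationary waiting times of each class $i$ satisfy*
$$E\big(W_i^{TD}-x\big)^+\le E\big(W_i^{FP}-x\big)^+,\qquad x\ge0, \tag{9}$$
*with equality for $x=0$.*

**Proof.** By Theorem 3.1, $T_1$ has the same law under both policies. By (8), the conditional mean number of waiting class $i$ customers older than $x$ at time $t$ is
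$$\lambda_i\Big(\sum_kp_{ik}a_k(t)-x\Big)^+\ \text{ under TD}(q),\qquad \lambda_i\sum_kp_{ik}\big(a_k(t)-x\big)^+\ \text{ under FP}(q).$$
By convexity the first is at most the second, and they are equal for $x=0$. Multiply by the indicator of $\{t<T_1\}\in\mathcal H_t$, take expectations and integrate over $t$. The results are $\lambda_iET_1$ times the two sides of (9). □

## 4 A converse

We now show that linear growth of the index is essential.

An *age-index policy* is given by continuous, strictly increasing functions $f_i:(0,\infty)\to\mathbb R$. It admits the customer with the largest value of $f_i(\text{age})$. A *lottery policy* gives each arrival an independent real ticket, drawn from a distribution that depends on its class. It admits the customer with the largest ticket and breaks ties in order of arrival.

**Theorem 4.1.** *Suppose that, in some multi-class $M/M/1$ queue started empty, an age-index policy and a lottery policy give the same law to the class-labelled process of admissions and departures. Then the age-index policy is a time-dependent policy.*

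**Proof.** Fix $i\ne j$. Consider a first busy period that consists of exactly three services, of classes $1,i,j$ and lengths $x,x',x''$. This can occur in two ways. Either the last two customers both arrive during the first service and class $i$ is chosen, or they arrive during the first and the second service respectively. The density of the event is therefore a positive factor, independent of the policy, times $G(x)+xx'$, where
$$G(x)=\int_0^x\!\!\int_0^xP\{\text{class } i\text{ of age }u\text{ is ahead of class }j\text{ of age }v\}\,du\,dv .$$
For a lottery policy $G(x)=px^2$, with a constant $p$. By hypothesis and continuity, the same is true for the age-index policy. Interchanging $i$ and $j$ if necessary, we may assume that $p\le1/2$.

Let $\psi(u)$ be the length of the interval $\{v:f_j(v)<f_i(u)\}$, and let $\chi(v)$ be the length of $\{u:f_i(u)<f_j(v)\}$. Both are continuous maps into $[0,\infty]$. Splitting the square along its diagonal gives
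$$G(x)=\int_0^x\big[\min(\psi(u),u)+(u-\chi(u))^+\big]\,du .$$
Hence, for all $u>0$,
$$\min(\psi(u),u)+(u-\chi(u))^+=2pu\le u. \tag{10}$$
If $f_i(u)>f_j(u)$, the left side equals $2u-\chi(u)>u$, which is impossible. So $f_i(u)\le f_j(u)$. This gives $\psi(u)\le u\le\chi(u)$, and (10) reduces to $\psi(u)=2pu$.

If $p=0$, the range of $f_i$ lies entirely below that of $f_j$. If $p>0$, then $f_i(u)=f_j(2pu)$ and the two ranges coincide. Group the classes by their ranges. The groups are ordered by absolute priority, and within a group $f_i(u)=f(c_iu)$ for a single increasing function $f$. This is a time-dependent policy. □

## 5 Long time behavior of the $M/GI/1$ queue

In this section there is one server. The service times of class $i$ have mean $1/\mu_i$ and Laplace–Stieltjes transform $\tilde B_i$. Put $\rho_i=\lambda_i/\mu_i$, and assume that $\rho=\sum_i\rho_i<1$.

The arrival rate and the class composition of level $k$ are
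$$\alpha_k=\sum_i\lambda_ip_{ik},\qquad \pi_{ki}=\frac{\lambda_iq_{ik}}{\sum_{j\le k}\lambda_jq_{jk}}\quad(i\le k),$$
so that $\lambda_ip_{ik}=\alpha_k\pi_{ki}$. For $z\in[0,1]^N$ put
$$y_k=\sum_{i\le k}\pi_{ki}z_i,\qquad \beta_k=\sum_{i\le k}\pi_{ki}\tilde B_i. \tag{11}$$
For $j=1,\dots,N+1$, let $\eta_j$ be the non-negative root of
$$\eta=\sum_{k<j}\alpha_k\big(1-\beta_k(\eta)\big)+\sum_{k\ge j}\alpha_k(1-y_k). \tag{12}$$
The right side is a contraction because $\rho<1$, so the root exists and is unique. In particular, $\eta_{N+1}=0$.

**Theorem 5.1.** *Under TD($q$), let $(Q,a)$ have the stationary law just after an admission. Then*
$$E\prod_iz_i^{Q_i}=E\exp\Big(-\sum_i\lambda_i(1-z_i)m_i(a)\Big)=U_1+\dots+U_N, \tag{13}$$
*where the $U_k$ solve the triangular system*
$$\sum_{k\ge j}\big(\beta_k(\eta_j)-y_k\big)U_k=(1-\rho)\eta_j/\lambda,\qquad j\in\mathcal N. \tag{14}$$
*The system is non-singular for almost all $z$, and the remaining values follow by continuity. If all classes have the same transform $\tilde B$, then (13) equals*
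$$(1-\rho)\prod_{j=1}^N\frac{\tilde B(\eta_{j+1})-y_j}{\tilde B(\eta_j)-y_j}. \tag{15}$$

By Remark 3.1, (13) also determines the joint stationary law of the maximum priority process.

**Proof.** Under FP($q$) the levels form an ordinary priority queue with arrival rates $\alpha_k$ and service transforms $\beta_k$. We apply the classical embedded chain argument [14].

In the stationary regime, let $J$ be the level admitted and let $L_l$ be the number left waiting at level $l$. Put $U_k=E\big[1_{\{J=k\}}\prod_ly_l^{L_l}\big]$. By Lemma 3.2,
$$\sum_kU_k=E\exp\Big(-\sum_k\alpha_k(1-y_k)a_k\Big)=E\exp\Big(-\sum_i\lambda_i(1-z_i)m_i(a)\Big).$$
By the same lemma, the last expression is the generating function of $Q$ under TD($q$). This proves (13).

Now let $y\in[0,1]^N$ be arbitrary and put $\gamma=\sum_k\alpha_k(1-y_k)$. We compute the generating function of the level counts at a call in two ways. Starting from the preceding admission, it is $\sum_kU_k\beta_k(\gamma)$.

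Starting from the following admission, we add back the customer admitted, unless the room was empty. The room is empty with probability $1-\rho$, and in that case $J=k$ with probability $\alpha_k/\lambda$. This gives $\sum_ky_kU_k+(1-\rho)\gamma/\lambda$. Hence
$$\sum_k\big(\beta_k(\gamma)-y_k\big)U_k=(1-\rho)\gamma/\lambda .$$
The function $U_k$ depends only on $y_k,\dots,y_N$. Replacing $y_k$ by $\beta_k(\eta_j)$ for all $k<j$ makes $\gamma=\eta_j$ and gives (14).

Suppose that the $j$th diagonal entry of (14) vanishes. Then (12) gives $\eta_j=\eta_{j+1}$, so $y_j=\beta_j(\eta_{j+1})$ is determined by $y_{j+1},\dots,y_N$. Such $y$ form a null set. So do the corresponding $z$, because the linear map $z\mapsto y$ is invertible.

Finally, suppose that $\beta_k=\tilde B$ for all $k$, and put $\Lambda_j=\sum_{k\le j}\alpha_k$. From (12),
$$\eta_j-\eta_{j+1}=\Lambda_j\big(\tilde B(\eta_{j+1})-y_j\big)-\Lambda_{j-1}\big(\tilde B(\eta_j)-y_j\big).$$
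Put $S_j=\sum_{k\ge j}U_k+(1-\rho)\Lambda_{j-1}/\lambda$. Equation (14) holds trivially for $j=N+1$, and subtracting consecutive equations yields
$$\big(\tilde B(\eta_j)-y_j\big)S_j=\big(\tilde B(\eta_{j+1})-y_j\big)S_{j+1}.$$
Since $S_{N+1}=1-\rho$ and $S_1=\sum_kU_k$, we obtain (15). □

**Remark 5.1.** The substitution $z\mapsto y$ is valid for every facility, by (8). For instance, it converts the joint queue length distribution of the fixed priority $M/M/s$ queue with a common service rate [19] into that of the time-dependent one.

## 6 Mean response times

From now on service times are positive and have finite variance, and we consider two models:

**(M1)** One server, class-dependent service distributions, and $\rho<1$.

**(M2)** $s$ identical servers, a common service distribution, and $\rho<s$.

In both models cycles have finite mean length and mean waiting times are finite. For (M2), see [18] and [9]. We write $W_i$ for the mean waiting time of class $i$, and $R_i=W_i+1/\mu_i$ for its mean response time. Put
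$$r_k=\sum_{i\le k}\rho_i,\qquad \sigma_k=\sum_{i\le k}\rho_i(1-q_{i,k+1}).$$
Thus $\sigma_k$ is the load of the first $k$ levels under FP($q$).

**Lemma 6.1.** *In either model there is a non-negative, strictly increasing, integrable function $w$ on $(0,\rho)$ with the following property. Put $\phi(x)=\int_0^xw(u)\,du$. For every numbering of the classes, every $q$, and every level $k$ with $q_k<1$, the mean wait at level $k$ under FP($q$) is*
$$v_k=\frac{\phi(\sigma_k)-\phi(\sigma_{k-1})}{\sigma_k-\sigma_{k-1}}, \tag{16}$$
*whatever the class of the customer.*

**Proof.** Given its level, the class of a customer has no effect until it is admitted. In (M1), (16) is Cobham's formula [3], with $\phi(x)=W_0x/(1-x)$.

In (M2), attach the service times to the admissions in order. The admission instants then do not depend on the policy. Give each customer an independent rank, uniform on $(0,\rho)$, and serve the smallest rank first. Let $w(u)$ be the mean wait of a tagged customer of rank $u$.

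Compare the number waiting with rank below $\sigma_k$ with the number waiting in the first $k$ levels under FP($q$). Each goes up at an arrival with probability $\sigma_k/\rho$, and down at every admission at which it is positive. The two processes have the same law, and Little's law gives (16).

The tagged customer is admitted at the first admission at which its rank is the smallest present. Until then its rank does not affect the others. Its wait is therefore non-decreasing in its rank.

For $u<u'$ the increase is strict with positive probability. Indeed, a cycle may begin with exactly $s+2$ arrivals before the first departure, of which the last two are the tagged customer and a customer with rank in $(u,u')$. The first two departures are a.s. distinct, so the tagged customer then waits longer with rank $u'$ than with rank $u$. □

In (M2) the function $\phi$ is not known explicitly in general. It describes a queue with just two fixed priority levels.

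The conservation laws of [4] and [5] apply to all non-idling, non-preemptive, non-anticipative policies whose mean waiting times exist. They state that $\sum_{i\in S}\rho_iW_i$ is smallest when the classes in $S$ have priority, and that it is constant for $S=\mathcal N$. By Lemma 6.1, the mean waiting times of such a policy lie in
$$\mathcal W=\Big\{W:\ \sum_{i\in S}\rho_iW_i\ge\phi\Big(\sum_{i\in S}\rho_i\Big)\text{ for all }S\subset\mathcal N,\text{ with equality for }S=\mathcal N\Big\}.$$

**Theorem 6.1.** *Assume (M1) or (M2).*

*(a) Under TD($q$),*
$$W_i=\sum_{k\ge i,\ q_k<1}p_{ik}\,\frac{\phi(\sigma_k)-\phi(\sigma_{k-1})}{\sigma_k-\sigma_{k-1}}. \tag{17}$$

*(b) Every $W\in\mathcal W$ is attained by exactly one time-dependent policy. To find it, number the classes so that $W_1\le\dots\le W_N$. For each $k$, let $\sigma_{k-1}$ be the unique root in $[0,r_{k-1}]$ of*
$$xW_k-\phi(x)=\sum_{i<k}\rho_i(W_k-W_i). \tag{18}$$
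*Then the policy is TD($q$) with*
$$q_k=\frac{r_k-\sigma_k}{r_k-\sigma_{k-1}},\qquad k<N. \tag{19}$$

**Proof.** Part (a) follows from Corollary 3.1 and Lemma 6.1.

For (b), observe first that the definition of $\sigma_k$ implies (19). This relation puts $[0,1]^{N-1}$ in one-to-one correspondence with the sequences that satisfy $\sigma_0=0$ and $\sigma_{k-1}\le\sigma_k\le r_k$ for $k<N$. Call these sequences *admissible*.

Fix $q$, and let $W$ be given by (17). We have $W_k=(1-q_k)v_k+q_kW_{k+1}$, and the $v_k$ increase. Hence $W_1\le\dots\le W_N$.

Under FP($q$), a customer of class $i\le k$ either stops at a level before $k$ or reaches level $k$. If it reaches level $k$, its conditional mean wait is $W_k$. The levels before $k$ contain only such classes and carry load $\sigma_{k-1}$. Therefore
$$\sum_{i\le k}\rho_iW_i=\phi(\sigma_{k-1})+(r_k-\sigma_{k-1})W_k,\qquad k\in\mathcal N. \tag{20}$$
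This says exactly that $\sigma_{k-1}$ solves (18). Moreover, $r_k-\sigma_{k-1}\ge\rho_k>0$. So (20) and the equality $\sum_i\rho_iW_i=\phi(\rho)$ determine $W_N,W_{N-1},\dots,W_1$ in turn, as continuous functions of $q$.

It remains to show that, for an ordered $W\in\mathcal W$, the roots of (18) exist, are unique and form an admissible sequence. Put
$$\ell_k(x)=\sum_{i\le k}\rho_iW_i+(x-r_k)W_k-\phi(x),$$
so that (18) reads $\ell_k(x)=0$. This function is strictly concave. It is non-positive at $0$, and it is non-negative at $r_{k-1}$ and $r_k$ because $W\in\mathcal W$.

Hence $\ell_k$ has a zero $\sigma_{k-1}$ in $[0,r_{k-1}]$. A second zero in this interval would force $\ell_k(r_k)<0$. Furthermore, $\ell_{k+1}\le\ell_k$ on $[0,r_k]$. Thus $\ell_{k+1}(\sigma_{k-1})\le0$, and the zero $\sigma_k$ lies in $[\sigma_{k-1},r_k]$, as required.

Finally, if $W_k=W_{k+1}$, then $\ell_k=\ell_{k+1}$ and $q_k=1$. The policy therefore does not depend on how tied classes are numbered. □

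Now fix objectives $g_i>0$. As in [1], let $R^*=(W_i^*+1/\mu_i)_i$, with $W^*\in\mathcal W$, lexicographically minimize the ratios $R_i/g_i$ arranged in non-increasing order. Put $\theta_i^*=R_i^*/g_i$. By Theorem 6.1, exactly one time-dependent policy attains $R^*$.

It is remarked in [1] that the rates $c_i=1/g_i$ are optimal in the heavy traffic limit, but not uniformly in the objectives. We can give their exact worst case.

**Corollary 6.1.** *Assume (M1) or (M2). With $c_i=1/g_i$,*
$$\max_iR_i/g_i\le N\max_i\theta_i^*. \tag{21}$$
*The factor $N$ cannot be reduced, even for $M/M/1$ queues.*

**Proof.** Let $g_1\le\dots\le g_N$, and put $H_k=\sum_{i\le k}\rho_ig_i$ and $\bar\theta=\max_i\theta_i^*$. Since $\sigma_k-\sigma_{k-1}=(c_k-c_{k+1})H_k$, formula (17) becomes
$$\frac{R_i}{g_i}=\frac1{\mu_ig_i}+\sum_{k\ge i}\frac{\phi(\sigma_k)-\phi(\sigma_{k-1})}{H_k}. \tag{22}$$
We have $\phi(\sigma_k)\le\phi(r_k)\le\sum_{j\le k}\rho_jW_j^*\le\bar\theta H_k$ and $1/(\mu_ig_i)\le\bar\theta$. So every term on the right is at most $\bar\theta$. For $i\ge2$ there are at most $N$ terms. For $i=1$, the first two terms together are at most $R_1^*/g_1\le\bar\theta$. This proves (21).

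For sharpness, take exponential service with rate $1$ and loads with $1-r_k=\epsilon^k$. Let $g$ be the vector of mean response times under the fixed order $1,\dots,N$, so that $\bar\theta\le1$. As $\epsilon\to0$,
$$g_k\sim\epsilon^{1-2k},\qquad H_k\sim\epsilon^{-k},\qquad 1-\sigma_k=\epsilon^k+c_{k+1}H_k\sim\epsilon^k .$$
Each term of the sum in (22) tends to $1$, and so $R_1/g_1\to N$. □

## 7 An adaptive choice of the rates

We finish with a rule that finds the optimal rates from arrival and departure instants alone. In particular, it does not need $\phi$.

Let $X_{ni}$ be the sum of the response times of the class $i$ customers in cycle $n$. Let $A_{ni}$ be one plus the number of class $i$ customers served by time $T_n$. During cycle $n+1$ use time-dependent priorities with rates $c_{ni}$, where $c_{0i}=1$ and
$$c_{n+1,i}=c_{ni}\exp\Big(\frac{X_{n+1,i}}{g_iA_{ni}}\Big). \tag{23}$$

In both models, the lengths of the cycles and their numbers of customers of each class form an i.i.d. sequence whose law does not depend on the policy. We assume:

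**(A)** The length $T_1$ of a cycle and its total number of customers $K$ have finite fourth moments.

In (M1), this holds if the service times have finite fourth moments [7], which is the assumption made in [1].

**Theorem 7.1.** *Assume (M1) or (M2), together with (A). Under the rule (23), the sample mean response times converge a.s. to $R^*$. Each ratio $c_{ni}/c_{nj}$ converges a.s. to its value for the time-dependent policy that attains $R^*$, this value being $0$ or $\infty$ for classes in different blocks.*

For $b\in\mathbb R^N$, let $W_i(b)$ and $\theta_i(b)$ be the mean wait and the ratio $R_i/g_i$ under the rates $c_j=e^{b_j}$. Formula (17) shows that these vectors come from a potential.

**Lemma 7.1.** *Under (A), the map $\theta(\cdot)$ is bounded and Lipschitz. There is a function $V\ge0$ on $\mathbb R^N$ with*
$$\partial V/\partial b_i=\rho_ig_i\big(\theta_i^*-\theta_i(b)\big),\qquad i\in\mathcal N. \tag{24}$$

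**Proof.** The function $w$ is bounded. In (M1) this is explicit. In (M2) no customer waits longer than the length of its cycle, so $w\le E[KT_1]/EK$.

Put $\xi_j(t,b)=(1-te^{-b_j})^+$ and $\sigma(t,b)=\sum_j\rho_j\xi_j(t,b)$. With the rates in decreasing order, $\sigma(\cdot,b)$ is linear on $[c_{k+1},c_k]$, where it runs from $\sigma_k$ to $\sigma_{k-1}$. Hence (17) can be written as
$$W_i(b)=\frac1{c_i}\int_0^{c_i}w\big(\sigma(t,b)\big)\,dt=\int_0^1w\big(\sigma(ue^{b_i},b)\big)\,du. \tag{25}$$
If $\|b-b'\|_\infty\le\epsilon$, then $\sigma(ue^{b_i'},b')\le\sigma(ue^{b_i-2\epsilon},b)$. So (25) gives $W_i(b')\le e^{2\epsilon}W_i(b)$. Since $W_i$ is bounded, it is Lipschitz.

For $\xi\in[0,1]^N$ put
$$h(\xi)=\sum_j\rho_jW_j^*\xi_j-\phi\Big(\sum_j\rho_j\xi_j\Big).$$
This function is concave, and it is non-negative at the vertices of the cube because $W^*\in\mathcal W$. Hence $h\ge0$. It is also Lipschitz and vanishes at $0$ and at $\mathbf 1$. Therefore
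$$V(b)=\int_0^\infty h\big(\xi(t,b)\big)\,\frac{dt}t$$
is finite and non-negative.

Locally in $b$, the integrand is Lipschitz in $b$ uniformly in $t$, and it vanishes for large $t$. At any given $b$ it is differentiable for all but countably many $t$. Dominated convergence and (25) give
$$\frac{\partial V}{\partial b_i}=\frac{\rho_i}{c_i}\int_0^{c_i}\big[W_i^*-w(\sigma(t,b))\big]\,dt=\rho_i\big(W_i^*-W_i(b)\big),$$
which is (24). □

**Proof of Theorem 7.1.** As in [1], we combine the optimality condition for $\theta^*$ with an almost supermartingale argument.

Since $\phi$ is convex, the set function defining $\mathcal W$ is supermodular. By Fujishige's theorem [6], $\theta^*$ minimizes $\sum_i\rho_ig_i\theta_i^2$ over the achievable vectors of ratios. Hence $\sum_i\rho_ig_i\theta_i^*(\theta_i(b)-\theta_i^*)\ge0$, and (24) gives
$$\langle\nabla V(b),\theta(b)\rangle\le-D(b),\qquad D(b):=\sum_i\rho_ig_i\big(\theta_i(b)-\theta_i^*\big)^2. \tag{26}$$

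Put $b_{ni}=\log c_{ni}$, $\Delta_n=b_{n+1}-b_n$ and $\tau=ET_1$. Let $\mathcal F_n$ be the history of the first $n$ cycles, and let $C$ denote finite constants. The regenerative formula gives $E[X_{n+1,i}\mid\mathcal F_n]=\lambda_i\tau g_i\theta_i(b_n)$. By (A), $E[X_{n+1,i}^2\mid\mathcal F_n]\le E[K^2T_1^2]<\infty$. Thus
$$E[\Delta_{ni}\mid\mathcal F_n]=\frac{\lambda_i\tau}{A_{ni}}\,\theta_i(b_n),\qquad E\big[\|\Delta_n\|^2\mid\mathcal F_n\big]\le C\sum_iA_{ni}^{-2}. \tag{27}$$

By the law of the iterated logarithm, $\lambda_i\tau/A_{ni}=1/(n+1)+O(n^{-4/3})$ a.s. The gradient of $V$ is bounded and Lipschitz. So (26) and (27) give
$$E[V(b_{n+1})\mid\mathcal F_n]\le V(b_n)-\frac{D(b_n)}{n+1}+e_n,$$
where $e_n\ge0$ is $\mathcal F_n$-measurable and $\sum_ne_n<\infty$ a.s. For a non-negative process that satisfies such an inequality, the theorem of Robbins and Siegmund [15] states that the subtracted terms are a.s. summable. That is,
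$$\sum_n\frac{D(b_n)}{n+1}<\infty\qquad\text{a.s.} \tag{28}$$

By (27), the martingale with increments $\Delta_n-E[\Delta_n\mid\mathcal F_n]$ has a.s. summable conditional variances, so it converges a.s. Consequently
$$\|b_k-b_n\|\le C\log(k/n)+o(1)\qquad\text{as }n\to\infty,\text{ uniformly in }k\ge n.$$
Suppose that $D(b_n)>2\epsilon$ for infinitely many $n$. Since $D$ is Lipschitz, there is a $\delta>0$ such that, for all large $n$ of this kind, $D(b_k)>\epsilon$ whenever $n\le k\le(1+\delta)n$. This contradicts (28). Hence $\theta(b_n)\to\theta^*$ a.s.

The strong law for martingales now gives $n^{-1}\sum_{k\le n}X_{ki}\to\lambda_i\tau R_i^*$. Since $A_{ni}/n\to\lambda_i\tau$, the sample means converge to $R^*$ along the ends of cycles. Response times are non-negative and $A_{n+1,i}/A_{ni}\to1$, so the sample means also converge along the full sequence of customers.

Finally, take any subsequence along which the order of the rates is constant and the vector $q$ of their successive ratios converges. By the continuity noted after (20), the limiting policy attains $R^*$. By Theorem 6.1 there is only one such policy. Hence the ratios converge as stated. □

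## References

[1] P. P. Bhattacharya, L. Georgiadis, P. Tsoucas, and I. Viniotis. Adaptive lexicographic optimization in multi-class M/GI/1 queues. *Mathematics of Operations Research*, 18(3):705–740, 1993.

[2] H. M. Boelema, D. J. J. Dams, M. M. O'Reilly, W. R. W. Scheinhardt, and P. G. Taylor. A stochastic fluid model approach to the stationary distribution of the maximum priority process. arXiv:2309.02716, 2023.

[3] A. Cobham. Priority assignment in waiting line problems. *Operations Research*, 2:70–76, 1954.

[4] E. G. Coffman and I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Operations Research*, 28:810–821, 1980.

[5] A. Federgruen and H. Groenevelt. M/G/c queueing systems with multiple customer classes: Characterization and control of achievable performance under nonpreemptive priority rules. *Management Science*, 34(9):1121–1138, 1988.

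[6] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

[7] S. Ghahramani and R. W. Wolff. A new proof of finite moment conditions for GI/G/1 busy periods. *Queueing Systems*, 4:171–178, 1989.

[8] O. Kella and L. Ravner. Lowest priority waiting time distribution in an accumulating priority Lévy queue. arXiv:1607.00609, 2016.

[9] J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. *Annals of Mathematical Statistics*, 27:147–161, 1956.

[10] L. Kleinrock. A delay dependent queue discipline. *Naval Research Logistics Quarterly*, 11:329–341, 1964.

[11] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[12] N. Li and D. A. Stanford. Multi-server accumulating priority queues with heterogeneous servers. *European Journal of Operational Research*, 252(3):866–878, 2016.

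[13] N. Li, D. A. Stanford, P. Taylor, and I. Ziedins. Nonlinear accumulating priority queues with equivalent linear proxies. *Operations Research*, 65(6):1712–1721, 2017.

[14] R. G. Miller. Priority queues. *Annals of Mathematical Statistics*, 31:86–103, 1960.

[15] H. Robbins and D. Siegmund. A convergence theorem for non-negative almost supermartingales and some applications. In J. S. Rustagi, editor, *Optimizing Methods in Statistics*, pages 233–257. Academic Press, 1971.

[16] A. B. Sharif, D. A. Stanford, P. Taylor, and I. Ziedins. A multi-class multi-server accumulating priority queue with application to health care. *Operations Research for Health Care*, 3(2):73–79, 2014.

[17] D. A. Stanford, P. Taylor, and I. Ziedins. Waiting time distributions in the accumulating priority queue. *Queueing Systems*, 77(3):297–330, 2014.

[18] W. Whitt. Embedded renewal processes in the GI/G/s queue. *Journal of Applied Probability*, 9:650–658, 1972.

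[19] J. Zuk and D. Kirszenblat. Joint queue-length distribution for the non-preemptive multi-server multi-level Markovian priority queue. arXiv:2311.01641, 2023.
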